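# Finite-Sample Fiducial Inference for Partially Identified Treatment Effects without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Hannig (2025) proved a Bernstein–von Mises theorem for a fiducial distribution of the bounds on a partially identified treatment effect. Their guarantee is asymptotic, keeps the number of cells fixed, and applies at interior points of the model where the bound is differentiable. We show that elsewhere their confidence limit can have limiting coverage zero, and we give a modified sampler free of these restrictions. For any model defined by a linear program, its confidence limit has at least nominal coverage for every sample size, every distribution in the model and every number of cells. The sampler satisfies a Bernstein–von Mises theorem at every point, including kinks, boundary points and distributions with empty cells. Its coverage is asymptotically exact whenever the limit law is nondegenerate, and at regular points that law is the normal law of Cui and Hannig. Under a separation condition, the theorem extends to $o(n/\log n)$ cells. Each draw costs one linear program. The proofs rest on an exact coupling: after a slight inflation of the counts, the Dirichlet fluctuation equals, with high probability, an independent copy of the sampling error plus small centered noise. We apply the results to instrumental variable models and mediation analysis.

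**Keywords:** Bernstein–von Mises Theorem, Coupling, Fiducial Inference, Instrumental Variable, Mediation Analysis, Partial Identification

## 1 Introduction

The fiducial argument of Fisher (1930) transfers the randomness of the data to the parameter, and so yields a distribution without a prior. Its modern version, the generalized fiducial distribution (GFD; Hannig et al., 2016), is usually justified by a Bernstein–von Mises theorem, which says that the fiducial error reproduces the sampling error. Cui and Hannig (2025) brought this approach to partially identified causal effects. They draw Dirichlet vectors, retain those compatible with the model, and optimize the estimand for each retained draw. Their main result, Theorem 3.2, gives a normal limit when the true cell probabilities are interior to the model and the bound is continuously differentiable nearby.

These hypotheses exclude cases of practical interest. The instrumental variable (IV) bound of Balke and Pearl (1997) is a maximum of eight linear expressions, several of which tie when the instrument is irrelevant. The mediation bound of Robins and Richardson (2010) has a kink exactly where it becomes informative. At such points, posterior and bootstrap distributions generally fail to reproduce the sampling error (Dümbgen, 1993; Kitagawa et al., 2020). Covariates, moreover, multiply the number $d$ of cells. Recent Bernstein–von Mises theorems do not restore coverage in these cases. Brunel (2026) describes constrained posteriors at boundary points in fixed dimension. The multinomial bound of Katsevich (2024) is small only when $d^2\ll n\min_jq_j$, and hence $d^3\ll n$.

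Other methods achieve part of what is needed. Asymptotically valid inference at kinks is available from Andrews and Soares (2010), Chernozhukov et al. (2013), Hong and Li (2018) and Fang and Santos (2019), and for growing linear systems from Fang et al. (2023). For a single linear functional of one multinomial, Dirichlet limits are valid in finite samples by the proof of Gaffke's conjecture (Vlassis and Thomas, 2026; see also Abraham, 2026). One can reduce a bound to a linear functional by splitting or ordering the sample (Luedtke and van der Laan, 2018; Ji et al., 2023), but the answer then depends on the split or the order. Song et al. (2024) obtain finite-sample intervals for IV bounds from a confidence region for all cell probabilities, and leave less conservative intervals as an open problem. Maximizing an exact $p$-value over the cell probabilities is also valid (Berger and Boos, 1994; Dufour, 2006), but Sachs et al. (2024) find the exact computation infeasible.

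We modify the sampler of Cui and Hannig by inflating the counts and optimizing over the dual program. Some modification is unavoidable, because the original limit can have coverage tending to zero (Proposition 4.1). There are three results. First, the new limit has guaranteed coverage for all sample sizes, all cell probabilities and any number of cells (Theorem 3.1). Second, it satisfies a Bernstein–von Mises theorem at every point of the model, so the guarantee costs nothing to first order (Theorem 3.2). Third, under a separation condition this remains true with $d=o(n/\log n)$ cells (Theorem 3.3). We know of no earlier procedure that has these properties and needs neither sample splitting nor a search over the cell probabilities.

Several ingredients are borrowed. Retaining the nearly optimal pieces of a maximum is the selection idea of Andrews and Soares (2010) and Chernozhukov et al. (2013). The ghost sample comes from Vapnik and Chervonenkis (1971), the rank argument from Monte Carlo testing, and the Poisson embedding from urn theory (Holst, 1986). Grünbaum's inequality was applied to Dirichlet averages by Fu et al. (2026). What is new is the coupling in Lemma 3.1, which replaces normal approximation, and the observation that only the optimizer of the ghost sample has to survive selection. For that reason the number of pieces does not enter the guarantee.

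Section 2 describes the sampler and Section 3 states the theorems. Sections 4 and 5 treat IV models and mediation analysis, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 A fiducial framework with inflated counts

### 2.1 Preliminaries

We observe independent vectors $\mathbf N_c\sim\text{Multinomial}(n_c,\mathbf q_c)$ in arms $c=1,\dots,m$, where $n_c\ge1$ and arm $c$ has $d_c$ cells. Write $n=\sum_cn_c$, $d=\sum_cd_c$ and $\hat{\mathbf q}_c=\mathbf N_c/n_c$. Let $\Delta\subset\mathbb R^d$ be the product of the $m$ probability simplices.

A causal model restricts $\mathbf q$ to a set $\mathcal F\subset\Delta$ and gives a sharp lower bound $g(\mathbf q)$ on the estimand. Upper bounds are handled by changing sign. We describe $g$ through a family of *pieces*.

**Assumption 1.** $\Gamma$ is a nonempty family of continuously differentiable functions, compact under uniform convergence of values and gradients on $\Delta$. There are known constants $B>0$ and $\Lambda\ge0$ such that every $\gamma\in\Gamma$ satisfies $\gamma\le g$ on $\mathcal F$ and, for all $\mathbf u,\mathbf v\in\Delta$,
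$$
\|\nabla\gamma(\mathbf u)\|_\infty\le B,\qquad |\gamma(\mathbf v)-\gamma(\mathbf u)-\nabla\gamma(\mathbf u)^\top(\mathbf v-\mathbf u)|\le\Lambda\|\mathbf v-\mathbf u\|_2^2. \tag{1}
$$

Put $\bar g=\max_{\gamma\in\Gamma}\gamma$ and $\hat g=\bar g(\hat{\mathbf q})$. The estimator $\hat g$ is defined even when $\hat{\mathbf q}\notin\mathcal F$.

**Remark 1.** Assumption 1 places no restriction on linear models. Suppose that
$$
g(\mathbf v)=\min\{\mathbf a^\top\mathbf p:\ \mathbf p\ge\mathbf 0,\ \mathbf A_{\rm obs}\mathbf p=\mathbf v,\ \mathbf A_{\rm eq}\mathbf p=\mathbf 0\},
$$
where $\mathbf p$ contains the latent stratum probabilities. Take $\Lambda=0$ and the pieces $\mathbf v\mapsto\boldsymbol\psi^\top\mathbf v$ with $\boldsymbol\psi$ in
$$
\Psi=\{\boldsymbol\psi:\ \|\boldsymbol\psi\|_\infty\le B,\ \ \mathbf A_{\rm obs}^\top\boldsymbol\psi+\mathbf A_{\rm eq}^\top\mathbf y\le\mathbf a\text{ for some }\mathbf y\}.
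$$
Weak duality gives $\bar g\le g$ on $\mathcal F$ whenever $\Psi$ is nonempty. Finitely many dual vectors suffice to attain the optimum for all $\mathbf v\in\mathcal F$. Hence $\bar g=g$ on all of $\mathcal F$, boundary included, once $B$ is large enough.

### 2.2 The GFD of Cui and Hannig

Cui and Hannig draw $(V_c^*,\mathbf V_c^*)\sim\text{Dirichlet}(1,\mathbf N_c)$ independently across arms. They accept the draw if some $\mathbf v\in\mathcal F$ satisfies $\mathbf v\ge\mathbf V^*$, and let $G^*$ be the minimum of $g(\mathbf v)$ over such $\mathbf v$.

Suppose that $n_c/n\to\lambda_c>0$, and let $\Sigma$ be block diagonal with blocks $\lambda_c^{-1}\{\operatorname{diag}(\mathbf q_c)-\mathbf q_c\mathbf q_c^\top\}$. Their theorem concerns two arms of four cells, and assumes that $g$ is continuously differentiable on an open subset of $\mathcal F$ containing $\mathbf q$. With $\sigma^2=\nabla g(\mathbf q)^\top\Sigma\nabla g(\mathbf q)$, it states that
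$$
\sqrt n\{g(\hat{\mathbf q})-g(\mathbf q)\}\xrightarrow{\mathcal D}N(0,\sigma^2),\qquad \sqrt n\{G^*-g(\hat{\mathbf q})\}\xrightarrow{\mathcal D}N(0,\sigma^2)\ \text{ in probability}. \tag{2}
$$
The second statement means that the Lévy–Prokhorov distance between the law given the data and the limit law tends to zero in probability.

### 2.3 The proposed sampler

Fix $\alpha\in(0,1)$ and a number of draws $n_{\rm mc}$ such that $r=\lfloor\alpha(n_{\rm mc}+1)\rfloor-1\ge1$. Let $\ell\ge\log\{5n_{\rm mc}(n_{\rm mc}+1)\}$, with equality as the default, and put $L=\ell+\log d$. The inflated counts are
$$
k_{cj}=\Big\lfloor\big(\sqrt{N_{cj}}+\sqrt{2L}\big)^2\Big\rfloor+1,\qquad K_c=\sum_jk_{cj}.
$$
With $\nu=\sum_c1/n_c$ and $w=\sum_c(K_c-n_c)/n_c^2$, define a selection threshold and an offset by
$$
\tau=B\sqrt{2\nu\ell}+4\Lambda\nu\ell,\qquad \eta=5B\sqrt{w\ell}+20\Lambda\nu\ell .
$$

**Algorithm 1 (Fiducial sampler with inflated counts).** Repeat steps 1–3 independently $n_{\rm mc}$ times.

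1. Draw $\mathbf W_c^*\sim\text{Dirichlet}(\mathbf k_c)$ independently across arms, and set $\mathbf H_c^*=(\mathbf k_c-K_c\mathbf W_c^*)/n_c$.
2. Call $\gamma\in\Gamma$ *selected* if
$$
\gamma(\hat{\mathbf q})+\nabla\gamma(\hat{\mathbf q})^\top\mathbf H^*\ge\hat g-\eta-\tau. \tag{3}
$$
Let $T^*$ be the maximum of $\nabla\gamma(\hat{\mathbf q})^\top\mathbf H^*$ over the selected pieces, or $0$ if there are none.
3. Record $G^\dagger=\hat g-T^*-\eta$.

Return $\underline G$, the $r$th smallest recorded value, as the lower confidence limit.

The construction follows the usual fiducial inversion. The piece attaining $\hat g$ satisfies $\hat g\approx\gamma(\mathbf q)+\nabla\gamma(\hat{\mathbf q})^\top(\hat{\mathbf q}-\mathbf q)$. We substitute $\mathbf H^*$ for the unobserved error and solve for $\gamma(\mathbf q)$. Condition (3) discards solutions that lie implausibly far above $\gamma(\hat{\mathbf q})$, and we keep the smallest remaining one. In the setting of Remark 1, step 2 is a linear program over $\Psi$ with one extra constraint. No draw is rejected.

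## 3 Bernstein–von Mises theorems

We begin with the coupling. It relates the fiducial error $\mathbf H^*$ to the exact sampling error, for any $\mathbf q\in\Delta$ and any sample sizes.

**Lemma 3.1.** *A draw $\mathbf W^*$ can be constructed together with an independent copy $\mathbf N'$ of $\mathbf N$, with proportions $\hat{\mathbf q}'$, so that the event $\mathcal E=\{N'_{cj}<k_{cj}\text{ for all }c,j\}$ has probability at least $1-e^{-\ell}$ and the following hold on $\mathcal E$, conditionally on $(\mathbf N,\mathbf N')$.*

1. *There are independent vectors $(U_{c0},\mathbf U_c)\sim\mathrm{Dirichlet}(n_c,\mathbf k_c-\mathbf N_c')$ with*
$$
\mathbf W_c^*=U_{c0}\,\mathbf q_c+\mathbf U_c .
$$
*In particular, $\mathbf H^*$ has a log-concave law with mean $\hat{\mathbf q}'-\mathbf q$.*
2. *For every $\boldsymbol\psi$ determined by $(\mathbf N,\mathbf N')$ with $\|\boldsymbol\psi\|_\infty\le B$,*
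$$
P\big\{\boldsymbol\psi^\top(\hat{\mathbf q}'-\mathbf q-\mathbf H^*)>5B\sqrt{w\ell}\ \big|\ \mathbf N,\mathbf N'\big\}\le e^{-\ell}.
$$

The remainder is governed by the number $K_c-n_c$ of added counts, which is small compared with $n_c$ in large samples. The lemma leads to our main result.

**Theorem 3.1.** *Let Assumption 1 hold. For all $m$, $d_c$, $n_c$ and every $\mathbf q\in\Delta$:*

1. *$P\{\underline G>\bar g(\mathbf q)\}\le\alpha$. In particular, $P\{\underline G\le g(\mathbf q)\}\ge1-\alpha$ for every $\mathbf q\in\mathcal F$.*
2. *If $\Lambda=0$ and Algorithm 1 is run with $\eta=0$, then $P\{\underline G>\bar g(\mathbf q)\}\le e\alpha$.*

The probabilities include the Monte Carlo randomness. Applying part 1 to both bounds at level $\alpha/2$ gives an interval that contains the whole identified set with probability at least $1-\alpha$. Part 2 shows that the offset may be traded for the smaller level $\alpha/e$.

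We next show that the guarantee is free to first order.

**Assumption 2.** As $n\to\infty$, the quantities $m,B,\Lambda$ stay fixed, $n_c/n\to\lambda_c>0$, $n_{\rm mc}\to\infty$, and $\ell^2Ld/n\to0$.

With the default $\ell$, the last condition holds if $n_{\rm mc}$ is a power of $n$ and $d=o(n/\log^3n)$. It holds for any $d=o(n/\log n)$ if $n_{\rm mc}$ grows slowly enough.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, with $\Gamma$ and $\mathbf q\in\Delta$ fixed. Put $\Gamma_0=\{\gamma:\gamma(\mathbf q)=\bar g(\mathbf q)\}$ and*
$$
\xi=\max_{\gamma\in\Gamma_0}\nabla\gamma(\mathbf q)^\top\mathbf Z,\qquad\mathbf Z\sim N(\mathbf 0,\Sigma).
$$
*Then:*

1. *$\sqrt n\{\hat g-\bar g(\mathbf q)\}\xrightarrow{\mathcal D}\xi$.*
2. *$\sqrt n(\hat g-G^\dagger)\xrightarrow{\mathcal D}\xi$ in probability.*
3. *If $\alpha<1/2$ and $\xi$ is not almost surely zero, then $\underline G=\hat g-\xi_{1-\alpha}/\sqrt n+o_P(n^{-1/2})$, where $\xi_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\xi$, and $P\{\underline G\le\bar g(\mathbf q)\}\to1-\alpha$.*

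By Remark 1, the theorem applies to the sharp bound at every point of every linear model. If the hypotheses of Cui and Hannig hold and $\bar g=g$ near $\mathbf q$, then $\xi\sim N(0,\sigma^2)$. Parts 1 and 2 then become (2) with $G^\dagger$ in place of $G^*$, so the two confidence limits differ by $o_P(n^{-1/2})$.

Part 1 is classical (Shapiro, 1991), and Fang and Santos (2019) obtain analogues of part 2 for a modified bootstrap. The gain is that the same draws also satisfy Theorem 3.1.

The next theorem lets the model grow with the sample size.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold with $\bar g(\mathbf v)=\max_{\boldsymbol\psi\in\Psi}\boldsymbol\psi^\top\mathbf v$, where $d$, $\Psi$ and $\mathbf q$ may depend on $n$. Suppose that $\Psi_0\subset\Psi$ consists of $J$ maximizers at $\mathbf q$, that $\log J=o(\ell)$, and that*
$$
\bar g(\mathbf v)=\max_{\boldsymbol\psi\in\Psi_0}\boldsymbol\psi^\top\mathbf v\quad\text{whenever}\quad|v_{cj}-q_{cj}|\le\ell\big(\sqrt{q_{cj}L/n}+L/n\big)\text{ for all }c,j. \tag{4}
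$$
*Then the Lévy–Prokhorov distance between the fiducial law of $\sqrt n(\hat g-G^\dagger)$ and the sampling law of $\sqrt n\{\hat g-\bar g(\mathbf q)\}$ tends to zero in probability.*

*If also $\alpha<1/2$, $J$ is bounded, and $\max_{\boldsymbol\psi\in\Psi_0}n\operatorname{Var}(\boldsymbol\psi^\top\hat{\mathbf q})$ is bounded away from zero, then $P\{\underline G\le\bar g(\mathbf q)\}\to1-\alpha$.*

Condition (4) separates the optimal pieces from the others. It allows ties and arbitrarily small cell probabilities. If it fails, the limit is still valid by Theorem 3.1.

The range of $d$ is close to the largest in which uniform inference is possible. Without any separation, $|G^\dagger-\bar g(\mathbf q)|\le\eta+B\|\hat{\mathbf q}-\mathbf q\|_1+B\|\mathbf H^*\|_1$, which is $O_P(\sqrt{d/n})$ uniformly in $\mathbf q$ under Assumption 2. In contrast, when $d\gg n\log n$ the $\ell_1$ distance to the uniform distribution, itself a maximum of bounded linear pieces, has no uniformly consistent estimator (Jiao et al., 2018).

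Beyond $\sqrt n$ cells, the inflation cannot be omitted.

**Proposition 3.1.** *Let $m=1$, $d\le n$, $d/\sqrt n\to\infty$ and $q_j=1/(2n)$ for $j<d$. Let $g(\mathbf v)=\sum_{j<d}|v_j-1/(2n)|$, with $\Gamma$ its $2^{d-1}$ affine pieces. If Algorithm 1 is run with $\mathbf k=\mathbf N$, any $\tau$, any $\eta=O(n^{-1/2})$ and $n_{\rm mc}\to\infty$, then $P\{\underline G\le g(\mathbf q)\}\to0$.*

## 4 Example 1: IV models

### 4.1 Bounds on the average treatment effect

Let $Z$, $A$ and $Y$ be a binary instrument, treatment and outcome, and let $q_{zay}=P(A=a,Y=y\mid Z=z)$. Assume the exclusion restriction and independence of $Z$ from $(A_0,A_1,Y_0,Y_1)$. The sharp lower bound on $E(Y_1-Y_0)$ is the maximum of eight expressions (Balke and Pearl, 1997). After the constant $1$ is written as the sum of the probabilities in one arm, each expression is a linear form with coefficients in $\{-1,0,1\}$. Theorems 3.1 and 3.2 therefore apply on all of $\mathcal F$, with $B=1$, $\Lambda=0$ and $\bar g=g$.

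The original sampler has no such guarantee.

**Proposition 4.1.** *Let $A_0=A_1=Y_0=Y_1=U$, where $U\sim\mathrm{Bernoulli}(1/2)$, and let $n_z/n\to\lambda_z>0$. Both the average treatment effect and $g(\mathbf q)$ are zero. The sampler of Section 2.2 accepts every draw, yet for every $\alpha\in(0,1)$ the $\alpha$-quantile of $G^*$ is positive with probability tending to one.*

Thus the original limit declares a null treatment beneficial, and the acceptance rate gives no warning. At the same distribution, the optimal piece $v_{111}+v_{000}-1$ has positive variance, so the coverage of Algorithm 1 tends to $1-\alpha$ for $\alpha<1/2$.

### 4.2 Extension to many covariate strata

Suppose that a baseline covariate has $S$ levels and that $Z$ is independent of the covariate and the potential variables jointly. The cells are the triples (level, $A$, $Y$), so $d=8S$. The sharp bound is the average of the stratum-specific bounds, a maximum of $8^S$ linear forms with $B=1$. Their convex hull is a product of $S$ small polytopes, so step 2 is a linear program with $O(S)$ variables. Theorem 3.1 holds for every $S$.

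Suppose further that all strata have probability of order $1/S$. Within each stratum, let every one of the eight expressions either attain the maximum or miss it by at least a fixed constant, with ties in $o(\ell)$ strata. Under Assumption 2, the half-widths in (4) are $o(1/S)$, so no suboptimal expression can overtake an optimal one in that box. Hence (4) holds with $\log J=o(\ell)$, and Theorem 3.3 allows $S=o(n/\log n)$ strata.

### 4.3 Extension to the effect on the treated

With independent and identically distributed units, treat the data as one multinomial. The effect on the treated is $\{E(Y)-E(Y_0)\}/P(A=1)$, and the sharp upper bound on $E(Y_0)$ is the value of a linear program in the conditional probabilities. Thus $g=\max_i\varphi_i$ for finitely many rational functions $\varphi_i$, whose denominators involve only $P(Z=0)$, $P(Z=1)$ and $P(A=1)$.

Fix $\delta>0$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ when these three probabilities are at least $\delta$, and $0$ when one of them is at most $\delta/2$. Because $g\ge-1$, the pieces $\gamma_i=\chi\varphi_i-(1-\chi)$ satisfy Assumption 1. Theorem 3.1 gives coverage whenever the estimand is defined. Theorem 3.2 concerns the sharp bound whenever the three probabilities exceed $\delta$.

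## 5 Example 2: mediation analysis

Let the exposure $E$, mediator $M$ and outcome $Y$ be binary. Suppose that the exposure is randomized and that the mediator is randomized within exposure levels. Put $\pi_i=P(M=i\mid E=0)$ and $\mu_i=P(Y=1\mid E=1,M=i)$. The lower bound of Robins and Richardson (2010) on $P(Y_{1,M_0}=1)$ is
$$
g=\sum_{i=0}^1\max(0,\pi_i+\mu_i-1)=\max_{I\subset\{0,1\}}\sum_{i\in I}\{\pi_i-(1-\mu_i)\}.
$$

In terms of latent strata this is a quadratically constrained problem, but conditioning makes it linear. Given the sizes of the groups $\{E=0\}$, $\{E=1,M=0\}$ and $\{E=1,M=1\}$, the mediator count in the first group and the outcome counts in the other two are independent binomials. Take these groups as three arms, with $B=1$ and $\Lambda=0$, and report the limit $0$ if a group is empty.

Theorem 3.1 then holds conditionally, and hence unconditionally, at every sample size. Now let all cell probabilities be positive and $\pi_i+\mu_i\ge1$ for some $i$. For $\alpha<1/2$, Theorem 3.2 and bounded convergence show that the coverage tends to $1-\alpha$. This includes the kinks $\pi_i+\mu_i=1$. If $\pi_i+\mu_i<1$ for both $i$, the bound is the trivial value $0$.

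## 6 Discussion

Inflating the counts turns the asymptotic resemblance between Dirichlet and multinomial fluctuations into a finite-sample coupling. For bounds given by linear programs, this removes the interiority and differentiability hypotheses from the Bernstein–von Mises theorem and adds a coverage guarantee at every sample size.

The results have three limitations. First, the finite-sample guarantee concerns the outer limits, which determine coverage of the estimand. Inner limits for a bound are justified here only asymptotically. Second, nonlinear bounds require a known family of pieces with bounded curvature, which asks more than continuous differentiability at one point. Third, the constants are not optimized, and we report no simulations. The inflation makes the limits conservative in small samples, and for fixed $d$ the offset is of order $n^{-3/4}$ up to logarithms. For moderate $n$, the version with $\eta=0$ and level $\alpha/e$ may be preferable. At a regular point with $\alpha=0.025$, it replaces the asymptotic multiplier $1.96$ by $2.36$, whatever the number of cells.

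---

# Supplementary Material

Throughout, write $\mathbf e=\hat{\mathbf q}-\mathbf q$ and $\mathbf e'=\hat{\mathbf q}'-\mathbf q$.

## A Proof of Lemma 3.1

*Construction.* Attach to each cell a unit-rate Poisson process $\Pi_{cj}$, with all processes independent of each other and of $\mathbf N$. Let $X_{cj}$ be the position of the $k_{cj}$th point of $\Pi_{cj}$, and put $W_{cj}^*=X_{cj}/\sum_iX_{ci}$. Given $\mathbf N$, the $X_{cj}$ are independent $\text{Gamma}(k_{cj})$ variables, so $\mathbf W^*$ has the law required in Algorithm 1.

Within arm $c$, superpose the processes $t\mapsto\Pi_{cj}(q_{cj}t)$. The result is a unit-rate Poisson process whose points carry independent labels with law $\mathbf q_c$, independent of the arrival times. Let $S_c$ be the $n_c$th arrival time and set $N'_{cj}=\Pi_{cj}(q_{cj}S_c)$. Then $\mathbf N'$ is an independent copy of $\mathbf N$. The $S_c\sim\text{Gamma}(n_c)$ are independent of each other and of $(\mathbf N,\mathbf N')$.

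*The event $\mathcal E$.* Fix a cell and drop its indices. The pair $(N,N')$ has the law of two independent sums of Bernoulli variables. Pairing the summands writes $N'-N$ as a sum of independent symmetric variables with values in $\{-1,0,1\}$, of which at most $N+N'$ are nonzero. Apply Hoeffding's inequality conditionally on their absolute values. With probability at least $1-e^{-L}$,
$$
N'-N\le\sqrt{2L(N+N')}\le\sqrt{2L}\,\big(\sqrt N+\sqrt{N'}\big).
$$
This implies $\sqrt{N'}\le\sqrt N+\sqrt{2L}$, and so $N'<k$. A union bound gives $P(\mathcal E^c)\le de^{-L}=e^{-\ell}$.

*Part 1.* By the strong Markov property, the processes $\Pi_{cj}(q_{cj}S_c+\cdot)-N'_{cj}$ are independent unit-rate Poisson processes, independent of $(\mathbf N,\mathbf N',S_1,\dots,S_m)$. This is also true when $q_{cj}=0$, because such a process has not been used. On $\mathcal E$ put $t_{cj}=k_{cj}-N'_{cj}\ge1$. Then
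$$
X_{cj}=q_{cj}S_c+X'_{cj},
$$
where, given $(\mathbf N,\mathbf N')$, the variables $S_c\sim\text{Gamma}(n_c)$ and $X'_{cj}\sim\text{Gamma}(t_{cj})$ are all independent. Dividing by $\sum_jX_{cj}=S_c+\sum_jX'_{cj}$ gives the representation.

The Dirichlet parameters sum to $K_c$, so $K_c\mathbf W_c^*$ has conditional mean $n_c\mathbf q_c+\mathbf k_c-\mathbf N'_c$. Thus $\mathbf H^*$ has conditional mean $\mathbf e'$. All parameters are at least one, so these Dirichlet laws are log-concave. Products and affine images preserve log-concavity.

*Part 2.* Work conditionally on $(\mathbf N,\mathbf N')$. Put $a_{cj}=(\psi_{cj}-\boldsymbol\psi_c^\top\mathbf q_c)/n_c$, so that $|a_{cj}|\le2B/n_c$. Since $U_{c0}=1-\sum_{j\ge1}U_{cj}$,
$$
Q:=\boldsymbol\psi^\top(\mathbf e'-\mathbf H^*)=\sum_{c,j}a_{cj}(K_cU_{cj}-t_{cj}).
$$
The total $S_c+\sum_jX'_{cj}$ has mean $K_c$ and is independent of $\mathbf U$. Therefore $K_cU_{cj}=E(X'_{cj}\mid\mathbf U)$.

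Let $b=2B/\min_cn_c$ and $0<\theta<1/b$. Use Jensen's inequality, the bound $-\log(1-x)-x\le x^2/\{2(1-|x|)\}$ for $|x|<1$, and $\sum_jt_{cj}=K_c-n_c$. This gives
$$
\log Ee^{\theta Q}\le\sum_{c,j}t_{cj}\{-\log(1-\theta a_{cj})-\theta a_{cj}\}\le\frac{4B^2w\,\theta^2}{2(1-b\theta)}.
$$
The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) yields $P(Q>2B\sqrt{2w\ell}+b\ell)\le e^{-\ell}$. Finally, $K_c-n_c\ge2\ell$ for every $c$, so $w\ge2\ell/\min_cn_c^2$ and $b\ell\le B\sqrt{2w\ell}$. The claim follows because $3\sqrt2<5$. ∎

## B Proof of Theorem 3.1

*One draw.* Use the coupling of Lemma 3.1. Choose a maximizer $\gamma'$ of $\gamma(\hat{\mathbf q}')$ as a function of $\mathbf N'$ alone, and put $\boldsymbol\psi=\nabla\gamma'(\hat{\mathbf q})$. Call the draw *good* if $\mathcal E$ occurs and
$$
\boldsymbol\psi^\top(\mathbf e'-\mathbf H^*)\le5B\sqrt{w\ell}, \tag{B.1}
$$
$$
\nabla\gamma'(\mathbf q)^\top\mathbf e\ge-B\sqrt{2\nu\ell}, \tag{B.2}
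$$
$$
\|\mathbf e\|_2\le2\sqrt{\nu\ell},\qquad\|\mathbf e'\|_2\le2\sqrt{\nu\ell}. \tag{B.3}
$$

By Lemma 3.1, the probability that $\mathcal E$ or (B.1) fails is at most $2e^{-\ell}$. Since $\gamma'$ is independent of $\mathbf N$, Hoeffding's inequality given $\mathbf N'$ shows that (B.2) fails with probability at most $e^{-\ell}$. Next, $E\|\mathbf e\|_2\le\sqrt\nu$, and changing one observation in arm $c$ changes $\|\mathbf e\|_2$ by at most $\sqrt2/n_c$. By the bounded differences inequality and $\ell\ge1$, each half of (B.3) fails with probability at most $e^{-\ell}$. A draw is therefore good with probability at least $1-5e^{-\ell}$.

Consider a good draw. Expanding both $\gamma'(\hat{\mathbf q}')$ and $\gamma'(\mathbf q)$ about $\hat{\mathbf q}$ by (1), we obtain
$$
\gamma'(\hat{\mathbf q}')-\gamma'(\mathbf q)\le\boldsymbol\psi^\top\mathbf e'+\Lambda\big(\|\mathbf e'-\mathbf e\|_2^2+\|\mathbf e\|_2^2\big)\le\boldsymbol\psi^\top\mathbf H^*+\eta. \tag{B.4}
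$$
Expanding about $\mathbf q$ instead gives
$$
\gamma'(\hat{\mathbf q})\ge\gamma'(\mathbf q)-\tau. \tag{B.5}
$$

Suppose now that $\bar g(\hat{\mathbf q}')\ge\hat g$. Adding (B.4) and (B.5) gives
$$
\gamma'(\hat{\mathbf q})+\boldsymbol\psi^\top\mathbf H^*\ge\gamma'(\hat{\mathbf q}')-\eta-\tau\ge\hat g-\eta-\tau,
$$
so $\gamma'$ is selected. Using (B.4) once more,
$$
G^\dagger\le\hat g-\boldsymbol\psi^\top\mathbf H^*-\eta\le\gamma'(\hat{\mathbf q}')-\boldsymbol\psi^\top\mathbf H^*-\eta\le\gamma'(\mathbf q)\le\bar g(\mathbf q). \tag{B.6}
$$

*Part 1.* Construct the $n_{\rm mc}$ draws from independent families of Poisson processes. The data and the $n_{\rm mc}$ ghost samples are then independent and identically distributed. Let $R$ count the ghost samples with $\bar g(\hat{\mathbf q}')\ge\hat g$. By exchangeability,
$$
P(R<i)\le\frac{i}{n_{\rm mc}+1},\qquad i=1,\dots,n_{\rm mc}+1. \tag{B.7}
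$$
All draws are good except with probability at most $5n_{\rm mc}e^{-\ell}\le1/(n_{\rm mc}+1)$. If they are all good and $R\ge r$, then (B.6) gives $\underline G\le\bar g(\mathbf q)$. Hence
$$
P\{\underline G>\bar g(\mathbf q)\}\le\frac{r+1}{n_{\rm mc}+1}\le\alpha .
$$

*Part 2.* Let $\Lambda=\eta=0$, and call a draw a *success* if $\boldsymbol\psi^\top\mathbf H^*\ge\boldsymbol\psi^\top\mathbf e'$. A success satisfying (B.2) also satisfies (B.4) and (B.5), and therefore (B.6) when $\bar g(\hat{\mathbf q}')\ge\hat g$.

The event that $\mathcal E$ and (B.2) hold for all draws is determined by the data and the ghost samples, and fails with probability at most $1/(n_{\rm mc}+1)$. Condition on data and ghost samples in this event. The draws are then independent. Grünbaum's inequality says that a log-concave real random variable is at least its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.4). By Lemma 3.1, each draw is thus a success with probability at least $1/e$.

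The conditional probability of $\underline G>\bar g(\mathbf q)$ is consequently at most $u(R)$, where $u(i)=P\{\text{Binomial}(i,1/e)<r\}$. The function $u$ is nonincreasing, and $\sum_{i\ge0}u(i)=er$ is the expected waiting time for the $r$th success. By (B.7), $Eu(R)\le er/(n_{\rm mc}+1)$. The total error probability is at most $(er+1)/(n_{\rm mc}+1)\le e\alpha$. ∎

## C Proof of Theorem 3.2

By the Cauchy–Schwarz inequality, $K_c-n_c\le2\sqrt{2Ld_cn_c}+3Ld_c$. Assumption 2 therefore implies, uniformly over the data and whether or not $d$ is fixed,
$$
nw\ell\to0,\qquad\sqrt n\,\eta\to0,\qquad\tau\asymp\sqrt{\ell/n}. \tag{C.1}
$$
In particular, $\tau\to0$ and $\sqrt n\,\tau\to\infty$. For fixed $d$, Lemma 3.1 applied to multiples of the coordinate vectors gives $\mathbf H^*=\mathbf e'+o_P(n^{-1/2})$.

For $\delta\ge0$ let
$$
\Gamma_\delta=\{\gamma:\gamma(\mathbf q)\ge\bar g(\mathbf q)-\delta\},\qquad h_\delta(\mathbf x)=\max_{\gamma\in\Gamma_\delta}\nabla\gamma(\mathbf q)^\top\mathbf x .
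$$
By compactness of $\Gamma$ and Dini's theorem, $h_\delta\downarrow h_0$ uniformly on bounded sets as $\delta\downarrow0$. Uniformly over $\gamma\in\Gamma$, (1) and equicontinuity of the gradients give
$$
\gamma(\hat{\mathbf q})=\gamma(\mathbf q)+\nabla\gamma(\mathbf q)^\top\mathbf e+O_P(1/n),\qquad\nabla\gamma(\hat{\mathbf q})=\nabla\gamma(\mathbf q)+o_P(1).
$$

*Part 1.* With probability tending to one, every maximizer at $\hat{\mathbf q}$ lies in $\Gamma_\tau$. Up to $O_P(1/n)$, the difference $\hat g-\bar g(\mathbf q)$ then lies between $h_0(\mathbf e)$ and $h_\tau(\mathbf e)$. Hence $\sqrt n\{\hat g-\bar g(\mathbf q)\}=h_0(\sqrt n\,\mathbf e)+o_P(1)$, and the central limit theorem applies.

*Part 2.* Uniformly over $\gamma$,
$$
\gamma(\hat{\mathbf q})+\nabla\gamma(\hat{\mathbf q})^\top\mathbf H^*-\hat g+\eta=\gamma(\mathbf q)-\bar g(\mathbf q)+O_P(n^{-1/2}).
$$
With probability tending to one, the selected set thus contains $\Gamma_0$ and is contained in $\Gamma_{2\tau}$. It follows that
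$$
\sqrt n(\hat g-G^\dagger)=\sqrt n(T^*+\eta)=h_0(\sqrt n\,\mathbf e')+o_P(1).
$$
The leading term is independent of the data and converges in distribution to $\xi$. By Markov's inequality, the conditional probability, given the data, that the remainder exceeds any fixed positive number in absolute value tends to zero in probability. This proves part 2.

*Part 3.* If $\xi$ is not almost surely zero, some $\nabla\gamma(\mathbf q)^\top\mathbf Z$ with $\gamma\in\Gamma_0$ has positive variance, so $P(\xi>0)\ge1/2$. In polar coordinates, $\xi$ is the product of a chi variable and an independent angular factor. Its law therefore has a positive density on $(0,\infty)$. For $\alpha<1/2$, its distribution function is thus continuous and strictly increasing near $\xi_{1-\alpha}>0$.

Given the data the draws are independent, and $r/n_{\rm mc}\to\alpha$. By part 2 and Chebyshev's inequality, the $r$th largest value of $\sqrt n(\hat g-G^\dagger)$ converges in probability to $\xi_{1-\alpha}$. This is the expansion of $\underline G$. The coverage statement follows from part 1 and Slutsky's theorem. ∎

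## D Proof of Theorem 3.3

Let $\rho_{cj}=\sqrt{q_{cj}L/n}+L/n$. By Bernstein's inequality, each of the bounds
$$
n_c|e_{cj}|\le\sqrt{2n_cq_{cj}L}+L,\qquad n_c|e'_{cj}|\le\sqrt{2n_cq_{cj}L}+L
$$
fails with probability at most $2e^{-L}$. Given $\mathbf N$, we have $K_cW^*_{cj}=E(X_{cj}\mid\mathbf W^*)$ with $X_{cj}\sim\text{Gamma}(k_{cj})$. The moment generating function argument of Section A then shows that $n_c|H^*_{cj}|\le\sqrt{2k_{cj}L}+L$ fails with probability at most $2e^{-L}$. Since $k_{cj}\le2N_{cj}+5L$ and $de^{-L}\to0$, there is a constant $C$ such that, with probability tending to one,
$$
|e_{cj}|+|e'_{cj}|+|H^*_{cj}|\le C\rho_{cj}\quad\text{for all }c,j .
$$
Put $s=\ell^{3/4}$. With probability tending to one, the points $\hat{\mathbf q}$, $\hat{\mathbf q}'$ and $\hat{\mathbf q}+s\mathbf H^*$ all lie in the box of (4). We work on this event.

Let $h(\mathbf x)=\max_{\boldsymbol\psi\in\Psi_0}\boldsymbol\psi^\top\mathbf x$ and $|\mathbf x|_0=\max_{\boldsymbol\psi\in\Psi_0}|\boldsymbol\psi^\top\mathbf x|$. By Hoeffding's inequality and a union bound, $|\mathbf e|_0$ and $|\mathbf e'|_0$ are $O_P(\sqrt{\log(2J)/n})=o_P(\tau)$. By Lemma 3.1, (C.1) and $Je^{-\ell}\to0$,
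$$
|\mathbf H^*-\mathbf e'|_0=o_P(n^{-1/2}). \tag{D.1}
$$

For $\boldsymbol\psi\in\Psi_0$, condition (4) gives $\boldsymbol\psi^\top(\hat{\mathbf q}+\mathbf H^*)-\hat g\ge-2|\mathbf e|_0-|\mathbf H^*|_0=-o_P(\tau)$. With probability tending to one, all of $\Psi_0$ is therefore selected, and $T^*\ge h(\mathbf H^*)$.

Conversely, let $\boldsymbol\psi\in\Psi$ be selected. By (3) and (4),
$$
\begin{aligned}
(s-1)\boldsymbol\psi^\top\mathbf H^*&=\boldsymbol\psi^\top(\hat{\mathbf q}+s\mathbf H^*)-\boldsymbol\psi^\top(\hat{\mathbf q}+\mathbf H^*)\\
&\le\bar g(\hat{\mathbf q}+s\mathbf H^*)-\hat g+\eta+\tau\le s\,h(\mathbf H^*)+\eta+\tau .
\end{aligned}
$$
Thus $T^*-h(\mathbf H^*)\le(|\mathbf H^*|_0+\eta+\tau)/(s-1)=O_P(\ell^{-1/4}n^{-1/2})$.

Combining the two bounds with (C.1), (D.1) and (4), we get
$$
\hat g-G^\dagger=h(\mathbf e')+o_P(n^{-1/2})=\bar g(\hat{\mathbf q}')-\bar g(\mathbf q)+o_P(n^{-1/2}).
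$$
The leading term is independent of the data and has exactly the law of $\hat g-\bar g(\mathbf q)$. The first assertion follows by Markov's inequality, as in Section C.

For the second assertion, take any subsequence. Along a further subsequence, $J$ is constant and the covariance matrix of $(\sqrt n\,\boldsymbol\psi^\top\mathbf e)_{\boldsymbol\psi\in\Psi_0}$ converges to a nonzero matrix. The summands are uniformly $O(n^{-1/2})$, so the Lindeberg–Feller theorem applies. Both the sampling law and the fiducial law then converge to that of the maximum of a nonzero centered Gaussian vector. The proof of part 3 of Theorem 3.2 gives limiting coverage $1-\alpha$ along this subsequence, and hence along the full sequence. ∎

## E Proof of Proposition 3.1

Here $g(\mathbf q)=0$. Every count is an integer, so $|N_j-1/2|\ge1/2$ and $\hat g\ge(d-1)/(2n)$.

With $\mathbf k=\mathbf N$ we have $\mathbf H^*=\hat{\mathbf q}-\mathbf W^*$. The vector $\mathbf W^*$ is obtained by giving observation $i$ the weight $X_i/(n\bar X)$, where $X_1,\dots,X_n$ are independent standard exponentials with average $\bar X$. Let $I$ index the observations in cells $j<d$, so that $|I|=\{1+o_P(1)\}(d-1)/2$. Since $E|X_1-1|=2/e$, the law of large numbers gives
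$$
T^*\le\sum_{j<d}|H_j^*|\le\frac1n\sum_{i\in I}\Big|\frac{X_i}{\bar X}-1\Big|=\Big\{\frac2e+o_P(1)\Big\}\frac{d-1}{2n}.
$$
Because $2/e<1$ and $\eta=o(d/n)$, we have $P(G^\dagger\le0)\to0$. By Markov's inequality, $P(\underline G\le0)\le(n_{\rm mc}/r)P(G^\dagger\le0)\to0$. ∎

## F Proof of Proposition 4.1

In the IV model, $P(Y_1=1)\ge v_{z11}$ and $P(Y_0=0)\ge v_{z'00}$ for all $z,z'$. Hence
$$
g(\mathbf v)\ge v_{z11}+v_{z'00}-1,\qquad\mathbf v\in\mathcal F. \tag{F.1}
$$
In the example, $q_{z00}=q_{z11}=1/2$ and the true effect is zero, so $g(\mathbf q)=0$.

Only the cells $(a,y)=(0,0)$ and $(1,1)$ are ever observed. Every $\mathbf v\in\Delta$ supported on them belongs to $\mathcal F$: take $Y_a=a$, and let $A_0,A_1$ be independent with $P(A_z=1)=v_{z11}$. Adding $V_z^*$ to one of these cells in each arm produces such a $\mathbf v\ge\mathbf V^*$. Every draw is therefore accepted.

Since $V^*_{z00}=1-V_z^*-V^*_{z11}$, inequality (F.1) implies
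$$
G^*\ge|V^*_{111}-V^*_{011}|-\max(V_0^*,V_1^*).
$$
Under the joint law of the data and the draw, $\sqrt n(V^*_{111}-V^*_{011})$ has a nondegenerate normal limit, by the multinomial and Dirichlet central limit theorems (Cui and Hannig, 2025, Lemma 3.1). Also $EV_z^*=1/(n_z+1)$. Hence $P(G^*\le0)\to0$, and by Markov's inequality the fiducial probability of $\{G^*\le0\}$ tends to zero in probability. The $\alpha$-quantile of $G^*$ is positive whenever that fiducial probability is below $\alpha$. ∎
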